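# A Short Proof of Optimal Partition Invariance in Linear and Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Berkelaar, Roos and Terlaky proved that if a parametric convex quadratic program has the same optimal partition at two parameter values, then between these values the partition is constant and the optimal value is quadratic. We give a short direct proof, for linear perturbations of the right-hand side, the cost vector, or both, with no nondegeneracy assumption. It rests on one observation: for fixed matrices, the support of any single primal-dual optimal solution determines the optimal partition. The global structure of the value function and the results for linear programming follow from the same observation. We also show that the converse stated by these authors for quadratic programming is false, and we prove a corrected version for the case where only the right-hand side or only the cost vector varies.

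**Key words:** Parametric Programming, Optimal Partition, Complementarity

---

## 1 Introduction

This paper concerns the convex quadratic programming (QP) problem

$$(QP)\qquad \min\left\{c^Tx+\tfrac12x^TQx\ :\ Ax=b,\ x\ge0\right\}$$

and its Wolfe dual

$$(QD)\qquad \max\left\{b^Ty-\tfrac12u^TQu\ :\ A^Ty+s-Qu=c,\ s\ge0\right\}.$$

The $m\times n$ matrix $A$ and the symmetric positive semidefinite $n\times n$ matrix $Q$ are fixed throughout. Linear programming (LP) is the case $Q=0$, where $u$ is dropped. When both problems are feasible, their *optimal partition* $(B,N,T)$ is given by

$$
\begin{aligned}
B&:=\{i: x_i>0\text{ in some optimal solution of }(QP)\},\\
N&:=\{i: s_i>0\text{ in some optimal solution of }(QD)\},\\
T&:=\{1,\dots,n\}\setminus(B\cup N).
\end{aligned}
$$

We let the data vary along a line,

$$b(\lambda):=b+\lambda\Delta b,\qquad c(\lambda):=c+\lambda\Delta c .$$

Let $\Lambda$ be the set of those $\lambda$ for which both problems are feasible, and assume it is nonempty. For $\lambda\in\Lambda$ let $\varphi(\lambda)$ be the optimal value. A point of $\Lambda$ is a *transition-point* unless the partition is defined and constant on a neighbourhood of it in $\mathbb R$. We call a function *quadratic* if it is a polynomial of degree at most two.

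Optimal partitions were brought into parametric LP by Adler and Monteiro [1] and Jansen et al. [10]. Berkelaar, Roos and Terlaky [3] present this approach for both LP and QP. Their central result is Theorem 40 of [3] for $\Delta c=0$, with its counterpart Theorem 44 for $\Delta b=0$: *if the partitions at $\lambda_1<\lambda_2$ agree, then on $[\lambda_1,\lambda_2]$ the partition is constant and $\varphi$ is quadratic.* Ghaffari Hadigheh et al. [8] extended the theory to simultaneous perturbations.

The proof in [3] first interpolates between two maximal complementary solutions. To show that the partition does not grow in between, it assumes the contrary and extrapolates to a parameter beyond $\lambda_2$. It then combines the extrapolated solution with the hypothetical one and checks that the cross terms vanish. A separate computation with the dual objective shows that $\varphi$ is quadratic. The most recent proof of this kind known to us, given by Mohammad-Nezhad and Terlaky [13, Lemma 3.2] for semidefinite programming, uses the same extrapolation and contradiction.

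We keep the interpolation and replace the rest of the invariance argument by a statement that involves no parameter: *two problems that have optimal solutions with the same support have the same optimal partition* (Lemma 3). Its proof is a single translation. The lemma applies to arbitrary optimal solutions, so it also does the work in the global description of the partitions and in the converse. We use no result of [3]. Apart from linear algebra, we need only QP duality and the fact that a projection of a polyhedron is closed.

We have not seen Lemma 3 stated elsewhere, but it has close relatives. It is in the spirit of Robinson's reduction lemma (see [5, Section 2E]), by which the local geometry of a polyhedral complementarity condition depends only on a critical cone. Berkelaar et al. [2] compute the optimal partition from an arbitrary complementary solution by pivoting. The precise relation to the proof in [3] is explained in Remark 1.

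The paper proceeds as follows. Section 2 shows by example that the converse claimed in [3] for QP fails. Section 3 contains the two lemmas on which everything rests. Section 4 states the results for LP, whose proofs are deferred to Section 5. That section proves the main theorem, its global form and a corrected converse. The complete proof of the main theorem consists of Section 3 and Section 5.1.

## 2 Transition-Points and the Optimal Value – An Example

According to Theorems 55, 56 and 63 of [3], a transition-point cannot lie inside an interval on which $\varphi$ is quadratic, if only $b$ or only $c$ varies. This is not so.

**Example 1** Consider

$$\min\left\{\tfrac12(x_1^2+x_2^2)\ :\ x_1-x_2=\lambda,\ x\ge0\right\}.$$

The dual slack is $s=(x_1-y,\ x_2+y)$. For each $\lambda$ the primal and dual optimal solutions are unique:

| | $x$ | $y$ | $s$ | $B$ | $N$ | $T$ |
|---|---|---|---|---|---|---|
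| $\lambda<0$ | $(0,-\lambda)$ | $\lambda$ | $(-\lambda,0)$ | $\{2\}$ | $\{1\}$ | $\emptyset$ |
| $\lambda=0$ | $(0,0)$ | $0$ | $(0,0)$ | $\emptyset$ | $\emptyset$ | $\{1,2\}$ |
| $\lambda>0$ | $(\lambda,0)$ | $\lambda$ | $(0,\lambda)$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |

Thus $0$ is a transition-point, although $\varphi(\lambda)=\frac12\lambda^2$ on the whole line. For a perturbation of $c$, minimize $\frac12(x_1^2+x_2^2)+\lambda(x_2-x_1)$ subject to $x_3=1$, $x\ge0$. The optimal $(x_1,x_2)$ is as in the table, and $\varphi(\lambda)=-\frac12\lambda^2$. $\diamond$

The main theorem of [3] is not affected. In both problems the transition shows up as a kink of $Qx$, and Theorem 7 proves that this is the only thing the value function can miss when only $b$ or only $c$ varies.

## 3 Optimal Partitions and Supports

### 3.1 Optimality conditions

We use the Duality Theorem in the following form (Dorn [6]; for attainment see Frank and Wolfe [7]).

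**Theorem 1** If $(QP)$ and $(QD)$ are both feasible, then both have optimal solutions and their optimal values are equal.

For feasible $x$ and $(u,y,s)$ the duality gap equals $x^Ts+\frac12(x-u)^TQ(x-u)$. Such a pair is therefore optimal if and only if $x^Ts=0$ and $Qx=Qu$. Consequently the set $Z(b,c)$ of triples $z=(x,y,s)$ with

$$Ax=b,\qquad A^Ty+s-Qx=c, \tag{1}$$

$$x\ge0,\qquad s\ge0,\qquad x^Ts=0 \tag{2}$$

consists precisely of the primal optimal $x$ paired with the $(y,s)$-parts of dual optimal solutions. We call its elements *solutions*.

A triple is *nonnegative* if $x\ge0$ and $s\ge0$; the vector $y$ is always free. Its *support* $\sigma(z)\subseteq\{1,\dots,2n\}$ is the support of the vector $(x,s)$. An index set is *complementary* if it contains no pair $\{i,n+i\}$. Thus (2) says that $z$ is nonnegative and has complementary support. The set

$$\pi(b,c):=\bigcup_{z\in Z(b,c)}\sigma(z)=B\cup(n+N)$$

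encodes $(B,N,T)$, and we also refer to it as the optimal partition.

Let $z\in Z(b,c)$ and $z'\in Z(b',c')$. Subtracting their dual equations and multiplying by $x'-x$ gives

$$x^Ts'+x'^Ts+(x'-x)^TQ(x'-x)=(b'-b)^T(y'-y)-(c'-c)^T(x'-x). \tag{3}$$

The next lemma is standard (see, e.g., [4, 9, 11, 12]).

**Lemma 2** Let $Z(b,c)\neq\emptyset$. Then $\pi(b,c)$ is complementary, $Qx$ is the same for all solutions, and some solution has support $\pi(b,c)$.

**Proof:** For two solutions with the same data, the right-hand side of (3) is zero. Hence so is each of the three nonnegative terms on the left, which proves the first two claims. Now average finitely many solutions whose supports cover $\pi(b,c)$. The average satisfies (1), is nonnegative and has support $\pi(b,c)$, so it is a solution. $\square$

A solution with support $\pi(b,c)$ is called *maximal complementary*.

### 3.2 One support determines the partition

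**Lemma 3** If $z\in Z(b,c)$ and $z'\in Z(b',c')$ have the same support, then $\pi(b,c)=\pi(b',c')$.

**Proof:** Let $w\in Z(b,c)$ be maximal complementary. Since $\sigma(z)=\sigma(z')$, the triple $z'-\varepsilon z$ is nonnegative for some $\varepsilon>0$, and its support lies in $\sigma(z)\subseteq\sigma(w)$. Hence

$$w':=z'+\varepsilon(w-z)=(z'-\varepsilon z)+\varepsilon w$$

is nonnegative and has support $\sigma(w)$, which is complementary. It satisfies (1) for $(b',c')$, because $w-z$ satisfies the homogeneous equations. So $w'\in Z(b',c')$, and $\pi(b,c)=\sigma(w')\subseteq\pi(b',c')$. The reverse inclusion follows by symmetry. $\square$

From here on we write $Z_\lambda$ and $\pi_\lambda$ for the solution set and the partition belonging to $(b(\lambda),c(\lambda))$.

## 4 Parametric Linear Programming

In LP the optimal value function does detect all transitions, and one of the two optimal sets stays fixed along with the partition. The following theorem collects Theorems 8–14, 25 and 33 of [3]. It is proved in Section 5.4.

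**Theorem 4** Let $Q=0$ and $\Delta c=0$.

(i) The set $\Lambda$ is a closed interval, on which $\varphi$ is continuous, convex and piecewise linear with finitely many pieces. An interior point of $\Lambda$ is a transition-point if and only if $\varphi$ is not differentiable there.

(ii) The optimal partition and the dual optimal set are constant on every open interval in $\Lambda$ without transition-points. In particular they are constant on every open interval on which $\varphi$ is linear.

(iii) If the dual optimal sets at two points $\lambda_1<\lambda_2$ of $\Lambda$ coincide, then on $[\lambda_1,\lambda_2]$ this set is constant and $\varphi$ is linear.

For $Q=0$ and $\Delta b=0$ the same holds with "concave" for "convex" and "primal" for "dual".

## 5 Parametric Quadratic Programming

### 5.1 Optimal partition and optimal value between two parameter values

Given $\lambda_1<\lambda_2$, $z^1\in Z_{\lambda_1}$ and $z^2\in Z_{\lambda_2}$, put

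$$z(\lambda):=\frac{\lambda_2-\lambda}{\lambda_2-\lambda_1}\,z^1+\frac{\lambda-\lambda_1}{\lambda_2-\lambda_1}\,z^2,\qquad \lambda\in[\lambda_1,\lambda_2]. \tag{4}$$

This triple is nonnegative and satisfies (1) for $(b(\lambda),c(\lambda))$. For $\lambda_1<\lambda<\lambda_2$ its support is $\sigma(z^1)\cup\sigma(z^2)$. If this union is complementary, we call $z^1$ and $z^2$ *compatible*. In that case $z(\lambda)\in Z_\lambda$, so that

$$\varphi(\lambda)=c(\lambda)^Tx(\lambda)+\tfrac12x(\lambda)^TQx(\lambda),\qquad \lambda\in[\lambda_1,\lambda_2]. \tag{5}$$

This function is quadratic, since $c(\lambda)$ and $x(\lambda)$ are affine.

We can now prove the main theorem. The vectors $\Delta b$ and $\Delta c$ are arbitrary, so it contains both Theorem 40 and Theorem 44 of [3].

**Theorem 5** Let $\lambda_1<\lambda_2$ be points of $\Lambda$ with $\pi_{\lambda_1}=\pi_{\lambda_2}$. Then on $[\lambda_1,\lambda_2]$ the partition $\pi_\lambda$ is constant and $\varphi$ is quadratic.

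**Proof:** Take $z^1$ and $z^2$ maximal complementary. They have the same support, so they are compatible and (5) holds. Each $z(\lambda)$ has the same support as $z^1$, so $\pi_\lambda=\pi_{\lambda_1}$ by Lemma 3. $\square$

**Remark 1** If the extrapolation and the convex combination in [3] are multiplied out, the result has the form $z^2+\varepsilon(w-z(\lambda))$. So a special case of the triple $w'$ of Lemma 3 is implicit there. Writing it as a translation removes the auxiliary parameter value, the cross terms and the argument by contradiction. It also shows that $z$ and $z'$ need not be maximal complementary, which we use in Section 5.3. ∎

### 5.2 The intervals of constant partition and their extreme points

For a partition $\pi$ that occurs, put $I_\pi:=\{\lambda\in\Lambda:\pi_\lambda=\pi\}$, and consider the polyhedron

$$F_\pi:=\{(\lambda,z)\ :\ z\text{ satisfies (1) for }(b(\lambda),c(\lambda)),\ z\text{ is nonnegative},\ \sigma(z)\subseteq\pi\}.$$

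Every $(\lambda,z)\in F_\pi$ has $z\in Z_\lambda$, and any two such solutions at different parameters are compatible. Splitting the optimality conditions into finitely many polyhedra is a classical device (see Robinson [14]). Lemma 3 identifies their projections. The next theorem contains Theorems 39, 42, 43, 46 and 47 of [3].

**Theorem 6** Each $I_\pi$ is a single point or an open interval. Its closure is the projection of $F_\pi$ on the $\lambda$-axis, and $\varphi$ is quadratic on this closure. The set $\Lambda$ is a closed interval with finitely many transition-points, and $\varphi$ is continuous on $\Lambda$. Moreover, $\varphi$ is convex if $\Delta c=0$ and concave if $\Delta b=0$.

**Proof:** Let $F_\pi^\circ$ be the part of $F_\pi$ where $\sigma(z)=\pi$. By Lemma 2 its projection contains $I_\pi$, and by Lemma 3 it equals $I_\pi$. The set $F_\pi^\circ$ is cut out of an affine space by strict linear inequalities. Hence $I_\pi$ is a point or an open interval.

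The polyhedron $F_\pi$ is the closure of $F_\pi^\circ$, and its projection is closed. This projection is therefore the closure of $I_\pi$. By (5), $\varphi$ is quadratic on every compact subinterval of it, and hence on all of it.

Thus $\Lambda$ is a finite union of closed sets, on each of which $\varphi$ is a polynomial. So $\Lambda$ is closed and $\varphi$ is continuous. The transition-points are the finitely many one-point sets $I_\pi$. The set $\Lambda$ is an interval, since convex combinations preserve primal and dual feasibility.

Finally, if $\Delta c=0$ the dual feasible set is fixed, so $\varphi$ is a maximum of affine functions of $\lambda$. If $\Delta b=0$ the primal feasible set is fixed, so $\varphi$ is a minimum of affine functions. $\square$

In particular, the extreme points of $I_\pi$ are found by minimizing and maximizing $\lambda$ over $F_\pi$. These are the linear programs of [3, Theorems 48 and 49], formed with a maximal complementary solution.

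### 5.3 Derivatives and transition-points

Let $z^1,z^2$ be compatible, and let $\dot x$ be the derivative of $x(\lambda)$ in (4). Then $A\dot x=\Delta b$ and $s(\lambda)^T\dot x=0$. Differentiating (5) and using $c(\lambda)+Qx(\lambda)=A^Ty(\lambda)+s(\lambda)$, we obtain

$$\varphi'(\lambda)=\Delta b^Ty(\lambda)+\Delta c^Tx(\lambda), \tag{6}$$

with one-sided derivatives at $\lambda_1$ and $\lambda_2$. Together with $\varphi(\lambda_1)$ this gives the quadratic explicitly.

By Lemma 2, the vector $q(\lambda):=Qx$ does not depend on the choice of $z\in Z_\lambda$. The following theorem replaces Theorems 55, 56 and 63 of [3].

**Theorem 7** Let $\Delta b=0$ or $\Delta c=0$. An interior point of $\Lambda$ is a transition-point if and only if at least one of $\varphi$ and $q$ is not differentiable there.

**Proof:** Near a point that is not a transition-point, (4) gives an affine family of solutions. So $\varphi$ is quadratic and $q$ is affine there.

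Conversely, let $\varphi$ and $q$ be differentiable at an interior point, which we take to be $0$. By Theorem 6 there is a $\delta>0$ such that each of $[-\delta,0]$ and $[0,\delta]$ lies in the projection of some $F_\pi$. Hence there are compatible solutions $z^1\in Z_{-\delta}$, $z^-\in Z_0$, and compatible solutions $z^+\in Z_0$, $z^2\in Z_\delta$. We show that $z^1$ and $z^2$ are compatible as well.

Since $q$ is affine on both intervals and differentiable at $0$,

$$Q(x^--x^1)=Q(x^2-x^+)=\tfrac12Q(x^2-x^1).$$

The number $d^TQd$ depends only on $Qd$. So it has a common value $\kappa$ for $d=x^--x^1$ and $d=x^2-x^+$, and the value $4\kappa$ for $d=x^2-x^1$.

Put $h(z):=\Delta b^Ty-\Delta c^Tx$. Along (4), formula (6) gives $h=\varphi'$ if $\Delta c=0$ and $h=-\varphi'$ if $\Delta b=0$. Since $\varphi$ is differentiable at $0$, it follows that $h(z^-)=h(z^+)$. Identity (3), applied to the two compatible pairs, reads

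$$\kappa=\delta\big(h(z^-)-h(z^1)\big),\qquad \kappa=\delta\big(h(z^2)-h(z^+)\big).$$

Applied to $z^1$ and $z^2$, it then gives

$$(x^1)^Ts^2+(x^2)^Ts^1+4\kappa=2\delta\big(h(z^2)-h(z^1)\big)=4\kappa .$$

So $z^1$ and $z^2$ are compatible. The solutions (4) have constant support on $(-\delta,\delta)$, and by Lemma 3 the partition is constant there. $\square$

**Remark 2** The hypothesis of Theorem 7 cannot be dropped. Minimize $x_1+x_2+\lambda(x_3-x_4)$ subject to $x_1-x_2=\lambda$, $x_3+x_4=1$, $x\ge0$. Then $\varphi(\lambda)=|\lambda|-|\lambda|=0$ and $q=0$, yet the partition changes at $0$. ∎

### 5.4 The linear case

**Proof of Theorem 4:** Let $Q=0$ and $\Delta c=0$. Then the function (5) is linear and $q=0$, so (i) follows from Theorems 6 and 7.

A dual feasible $(y,s)$ is optimal if and only if $s$ is orthogonal to the $x$-part of a maximal complementary solution. So the dual optimal set is

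$$\{(y,s):A^Ty+s=c,\ s\ge0,\ s_B=0\},$$

which depends only on the partition. On an open interval without transition-points the partition is locally constant, hence constant. Together with (i) this proves (ii).

For (iii), let $(y,s)$ be dual optimal at $\lambda_1$ and $\lambda_2$, and let $x^1,x^2$ be primal optimal there. The solutions $(x^1,y,s)$ and $(x^2,y,s)$ are compatible. So $(y,s)$ is optimal on all of $[\lambda_1,\lambda_2]$, and $\varphi$ is linear there. Conversely, a dual slack that is optimal at some $\lambda\in(\lambda_1,\lambda_2)$ is orthogonal to $x(\lambda)$. It is then orthogonal to $x^1$, and hence optimal at $\lambda_1$.

For $\Delta b=0$, use $\varphi(\lambda)=b^Ty(\lambda)$ and exchange the roles of $x$ and $(y,s)$. $\square$

## 6 Summary and Conclusions

For fixed $A$ and $Q$, the optimal partition can depend on $b$ and $c$ only through the support of one optimal solution, and any optimal solution will do. Interpolation preserves a common support, so the invariance theorem of Berkelaar, Roos and Terlaky follows at once. The same fact exhibits each set of constant partition as the projection of a relatively open polyhedron, which yields the global structure without any analysis of limits of optimal solutions.

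When only $b$ or only $c$ varies, the interior transition-points of an LP are exactly the kinks of the optimal value function. For a QP the optimal value function alone does not determine them: they are the points where it or the vector $Qx$ has a kink.
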